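# State-independent entropic uncertainty from scrambling in random circuits and the Brownian SYK model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can scrambling make two local measurements jointly unpredictable in every state, even a state tailored to the dynamics? Infinite-temperature out-of-time-ordered correlators of fixed order cannot tell. We prove that it can, in two standard random models.

The first model is the brickwork circuit of Haar-random two-qubit gates on a chain of $N$ qubits. At depth $O(N\log^2N)$, with high probability, any fixed polynomial in bounded initial and evolved operators has nearly the operator norm that it has under a Haar-random unitary. The standard spectral-gap argument needs depth of order $N^2$, and locality requires depth of order $N$. Hence, for fixed $n$, two $n$-outcome measurements with equal-rank projectors obey an entropic uncertainty relation whose bound lies within any fixed tolerance of $\log[n^2/(4n-4)]$.

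The second model is the Brownian Sachdev-Ye-Kitaev model, of fixed even order $p\ge8$, on $N$ fermionic modes. For equal-rank measurements on subsystems, with $n\le2^{c_0N}$, the bound exceeds $\log n-O(\log N)$ after a time $O(\log^2N+\log n)$, with high probability.

---

Suppose that you know a many-body system's dynamics perfectly and can prepare any state. Can you predict both a local measurement $V$ and a distant, later measurement $W(T)$? At early times you can, because the two commute. Scrambling ruins the commutation in typical states, as the out-of-time-ordered correlator (OTOC) records. An uncertainty relation demands more: no exceptional state may survive.

Yunger Halpern, Bartolotta, and Pollack sought uncertainty relations of this kind [1]. They placed the OTOC quasiprobability in an entropic bound by using weak measurements and replacing an operator norm with a trace. The replacement costs a number of bits proportional to the system size $N$, and scrambling contributes only a small correction. They flagged this loss as an obstacle in large systems.

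We keep the operator norm and estimate it. For a random circuit on a qubit chain, we show that operator norms reach their Haar-random values at depth $O(N\log^2N)$ (Theorem 1). The uncertainty bound for equal-rank measurements then reaches an explicit value that does not depend on $N$ (Theorem 2). For the Brownian Sachdev-Ye-Kitaev (SYK) model of even order $p\ge8$, measurements of polylogarithmically many modes come within $O(\log N)$ bits of maximal uncertainty in polylogarithmic time (Theorem 4). Each result holds with high probability over the dynamics, and the state may be chosen after the dynamics is revealed. Time-independent Hamiltonians are not covered.

Section I reviews the ingredients and earlier work, and Sec. II explains the method. Section III treats the chain, Sec. IV extends the result to many measurement times, and Sec. V treats the SYK model. The appendices contain the proofs.

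## I. Background

### A. Entropic uncertainty relations

Let $d=2^N$ and $\tau=\mathrm{Tr}/d$. We write $\|\cdot\|$ for the operator norm, $\|X\|_2^2=\mathrm{Tr}\,X^\dagger X$, and $\log=\log_2$. Call an $n$-outcome projective measurement *balanced* if every projector has rank $d/n$. A measurement of $m$ qubits in any basis is balanced, with $n=2^m$.

Let $V=\{P_v\}$ and $W=\{Q_w\}$ be balanced. Let $U$ be the evolution up to time $T$, and let $Q_w(T)=U^\dagger Q_wU$. Define

$$c(T)=\max_{v,w}\|P_vQ_w(T)\|^2,\qquad q(T)=-\log c(T).$$

In every state, the outcomes' Rényi entropies obey [2–4]

$$H_\alpha(V)+H_\beta\big(W(T)\big)\ge q(T),\qquad \tfrac1\alpha+\tfrac1\beta=2. \tag{1}$$

With quantum memories $B$ and $C$, one also has $H(V|B)+H(W(T)|C)\ge q(T)$ [5].

For $(\alpha,\beta)=(\infty,\frac12)$, the bound is optimal. It is attained by the top eigenvector of $Q_w(T)P_vQ_w(T)$, for the maximizing pair $(v,w)$. No bound can exceed $\log n$, because one outcome can be made certain.

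### B. Out-of-time-ordered correlators and freeness

The numbers $F_K=\tau[(P_vQ_w(T))^K]$ are diagonal entries of the $K$-fold OTOC quasiprobability at infinite temperature [6]. They satisfy

$$F_K^{1/K}\le\|P_vQ_w(T)\|^2\le2^{N/K}F_K^{1/K}. \tag{2}$$

To locate $q(T)$ within a few bits in this way, one needs $K$ of order $N$. Low orders cannot suffice. Altering $U$ on a two-dimensional subspace can create a common eigenvector of $P_v$ and $Q_w(T)$, while changing $F_K$ by only $O(K/d)$.

Subalgebras are *free* if every alternating product of their traceless elements is traceless. Asymptotic freeness expresses the decay of OTOCs of each fixed order [7]. It is called *strong* if operator norms of polynomials converge too. Collins and Male proved that conjugation by independent Haar unitaries makes strongly convergent families of matrices strongly asymptotically free [8]. Two free projectors of trace $1/n\le\frac12$ satisfy $\|PQ\|^2=4(n-1)/n^2$ [9].

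### C. Random circuits

Local random circuits reproduce Haar moments [10]. Baer and Haah proved that the brickwork circuit has a spectral gap independent of $N$ and of the moment order $k$ [11]. The standard conversion of that gap into a moment estimate costs a factor $d^{O(k)}$. With $k\sim N$, it controls $q(T)$ at depth $O(N^2)$.

Li showed that brickwork circuits form relative-error $k$-designs at depth $O(k+\log(N/\varepsilon))$ [12]. Such designs govern experiments that use $U$ without $U^\dagger$, and they can form while distant operators still commute. Designs that also allow $U^\dagger$ have been constructed at low depth from specially built circuits [13]. We know of no earlier bound below depth $N^2$ for strong freeness in the ordinary brickwork circuit.

## II. Intuitive construction

Evolve a traceless Hermitian operator $X$, with $\|X\|_2=1$, under two independent circuits. Call the results $X_T$ and $X_T'$. Then

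$$\big\|\mathbb E\,X_T^{\otimes k}\big\|_2^2=\mathbb E\,(\mathrm{Tr}\,X_TX'_T)^k. \tag{3}$$

For Haar unitaries, the overlap $\mathrm{Tr}\,X_TX_T'$ is about $1/d$. Suppose that we could bound (3) by $(N^{O(1)}/d)^k$. The costly factor $d^{O(k)}$ would shrink to $N^{O(k)}$, which the gap removes in depth $O(k\log N)$.

Rare circuits that leave $X$ localized spoil this bound. We therefore discard a circuit as soon as it gives $X$ too large a partial trace. For even $k$, the integrand in (3) is nonnegative, so discarding circuits can only decrease the norm. The future gates remain independent.

The average in (3) evolves in imaginary time under a replica Hamiltonian, and its norm decays at a rate set by its energy. A low-energy vector consists mostly of a few domains, each labeled by a permutation of the replicas. An operator with small partial traces has a tiny overlap with every such configuration. So a norm far above the target forces a high energy, and the norm falls much faster than the gap alone would guarantee.

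These ingredients have precedents. Trading a norm against an energy is Nash's method [14]. Removing rare events before taking high moments is central to the study of random graphs [15], and it has been used in constructing designs [16]. Permutation domains [17] and their near-orthogonality [10] are standard. The new step is a Nash inequality for evolved operators that remains valid when rare circuits are removed.

## III. Formalization for a qubit chain

### A. Setup

Consider an open chain of $N$ qubits. A *layer* applies independent Haar-random two-qubit gates to all odd bonds or to all even bonds. A brickwork circuit $U$ of depth $T$ consists of $T$ layers of alternating parity. Either parity may come first. We denote a Haar-random unitary on the whole chain by $\mathcal U$.

### B. Strong freeness and entropic uncertainty

**Theorem 1.** *Fix a noncommutative polynomial $f$ in $2L$ variables and a tolerance $\varepsilon>0$. There is a constant $C$, depending only on $f$ and $\varepsilon$, with the following property. Let $N\ge C$ and $T\ge CN\log^2N$. Let $X_1,\dots,X_L,Y_1,\dots,Y_L$ be any Hermitian operators of norm at most one, chosen independently of $U$. With probability at least $1-1/N$,*

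$$\Big|\;\|f(X,U^\dagger YU)\|-\mathbb E\,\|f(X,\mathcal U^\dagger Y\mathcal U)\|\;\Big|\le\varepsilon .$$

The operators need not be local. Appendix A contains the proof. Appendix B derives the uncertainty relation that follows.

**Theorem 2.** *Fix a power of two $n\ge2$ and an $\varepsilon>0$. There is a constant $C$ such that, for balanced $n$-outcome measurements $V$ and $W$ and for $T\ge CN\log^2N$,*

$$\Big|\,q(T)-\log\frac{n^2}{4(n-1)}\Big|\le\varepsilon$$

*with probability tending to one as $N\to\infty$. On that event, every state obeys*

$$H_\alpha(V)+H_\beta\big(W(T)\big)\ge\log n-2-\varepsilon,\qquad\tfrac1\alpha+\tfrac1\beta=2 .$$

### C. Analysis

**Size of the bound:** The bound lies within about two bits of the ceiling $\log n$, however long the chain. It needs no weak measurement and contains no detector noise.

**Timing:** Let $V$ and $W$ act on $m$ qubits at opposite ends of the chain. They commute, so that $q(T)=0$, for all $T\le N-2m$. The depth in Theorem 1, and in Theorem 2 for $n\ge4$, is therefore optimal up to a factor $O(\log^2N)$.

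**Nontriviality condition:** The limiting bound is positive exactly when $n>2$. For single-qubit Pauli operators, some state makes both outcomes nearly certain, even after scrambling. This effect is related to the revivals found in [18]. Measurements of two qubits already give $\log(4/3)$ bits.

## IV. Extension to many measurement times

Let $V_1,\dots,V_r$ be balanced $n$-outcome measurements, evolved to depths $T_1<\dots<T_r$ by one brickwork circuit. Each trial performs just one of them.

**Theorem 3.** *Fix $r$ and a power of two $n$. There is a constant $C$ with the following property. If consecutive depths differ by at least $CN\log^2N$, then, with probability tending to one as $N\to\infty$, the Shannon entropies in every state obey*

$$\sum_{i=1}^rH\big(V_i(T_i)\big)\ge(r-1)\log n-3r .$$

No bound can exceed $(r-1)\log n$. For large $n$, therefore, a state can hold about one outcome's worth of information in total, however that information is shared among the $r$ times. Relations of this strength are known for independent Haar-random bases [19]. Here they arise from a single local observable and local dynamics. Appendix B contains the proof.

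## V. Entropic uncertainty from a fast scrambler

All-to-all interactions can scramble in a time of order $\log N$. Equation (2) still calls for correlators of order $N$, so one might expect state-independent uncertainty to arrive exponentially later. In the Brownian SYK model [20], it does not.

Let $\chi_1,\dots,\chi_{2N}$ be Majorana operators on $\mathbb C^d$, with $\chi_i^2=1$. For $a\subseteq\{1,\dots,2N\}$, define the Hermitian unitary $\Gamma_a=i^{|a|(|a|-1)/2}\prod_{j\in a}\chi_j$. The evolution obeys the Stratonovich equation

$$dU=-i\sqrt{N\big/\tbinom{2N}{p}}\;\sum_{|\alpha|=p}\Gamma_\alpha U\circ dB_\alpha ,$$

where the $B_\alpha$ are independent standard Brownian motions. In these units, a single Majorana's autocorrelation decays at rate $p$.

**Theorem 4.** *Fix an even $p\ge8$. There are constants $c_0,C>0$, depending only on $p$, with the following property. Let $N\ge C$ and $2\le n\le2^{c_0N}$. Let $V$ and $W$ be balanced $n$-outcome measurements, each built from a proper subset of the Majoranas. If $T\ge C(\log^2N+\log n)$, then, with probability at least $1-1/N$,*

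$$q(T)\ge\log n-C\log N .$$

For example, let $V$ and $W$ measure the occupation numbers of two disjoint sets of $m=\lceil\log^2N\rceil$ modes. At time $O(\log^2N)$, every state has an uncertainty of at least $(1-o(1))m$ bits, against a ceiling of $m$. Before a time of order $\log N$, the bound is $o(1)$ with high probability. Appendix C proves both claims.

Replica Hamiltonians of this model were used to study designs in [21]. Here the number of replicas grows in proportion to $N$. The hypothesis $p\ge8$ lets us compare the model with a sixth-order one, whose positivity limits how many partners a replica can have.

## VI. Discussion

In both models, scrambling produces a state-independent entropic uncertainty relation, as envisioned in [1]. For the local measurements considered, the relation sets in within logarithmic factors of the earliest possible time. The OTOC quasiprobability determines the whole bound, through its entries of order $N$.

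Several questions remain. We do not know whether the logarithms are necessary. Theorem 1 concerns a finite chain, and its analogue for an infinite chain is open. For the SYK model, we have not treated $p=4$ or $p=6$, and the loss of $C\log N$ bits makes Theorem 4 trivial for small $n$. Time-independent Hamiltonians may behave differently, since their low-energy states can scramble much more slowly than typical states.

## Appendix A: Proof of Theorem 1

Throughout the appendices, $N$ is large, and constants $C$ may change from line to line. We write $\langle A\rangle_\psi=\langle\psi,A\psi\rangle/\|\psi\|_2^2$.

### 1. Tools

The replica space is $M_d^{\otimes k}$, with the Hilbert-Schmidt inner product. A unitary acts on it by conjugating each factor. For an interval $I$, averaging over the unitaries on $I$ gives an orthogonal projector $\Pi_I$. For a bond $e$, let $h_e=1-\Pi_e$, and let $H=\sum_eh_e$. Averaging over layer $s$ gives a projector $\Lambda_s$.

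Baer and Haah [11, Theorem 1.3(3) and Lemma 1.24] supply an absolute constant $\gamma\in(0,1)$ such that, for all $k$, all intervals $I$ of at least two sites, and all $T\ge2$,

$$\sum_{e\subseteq I}h_e\ge\gamma(1-\Pi_I),\qquad\|\Lambda_T\cdots\Lambda_1-\Pi_{[1,N]}\|\le\exp(-\gamma T). \tag{A1}$$

If a real function $g$ on the unitary group is $\lambda$-Lipschitz in $\|\cdot\|_2$, then [22]

$$\Pr\big(|g(\mathcal U)-\mathbb Eg(\mathcal U)|\ge t\big)\le2\exp\big(-dt^2/C\lambda^2\big). \tag{A2}$$

We also use a *contraction bound*. Suppose that tensors are contracted along edges, none of which joins a tensor to itself. Then the result's Euclidean norm is at most the product of the tensors' norms. To see this, merge two tensors at a time along all their shared edges, and apply the Cauchy-Schwarz inequality.

### 2. A large norm forces a large energy

Fix an even $k$ with $2\le k\le N^2$, and let $\ell=\lceil\log(512Nk^2)\rceil$. Divide the chain into consecutive blocks $B_1,\dots,B_R$, with $R\ge2$ and lengths between $\ell$ and $2\ell$. Write $B_J=\bigcup_{j\in J}B_j$.

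For $b\ge1$, call an operator $Y$ *$b$-spread* if $\|\mathrm{Tr}_{B_J}Y\|_2\le b$ for every $J$, including $J=\emptyset$. Define

$$x(\psi)=\frac1{k\ell}\ln\frac{d^k\|\psi\|_2^2}{b^{2k}} .$$

**Lemma 1.** *Let $\psi=\mathbb E[1_\Omega Y^{\otimes k}]\ne0$, where the random operator $Y$ is $b$-spread on the event $\Omega$. Then $x(\psi)\le C_1(1+\langle H\rangle_\psi)$, with $C_1=48/\gamma$.*

*Proof.* **Permutation labels.** On a block of dimension $D$, let $|\pi\rangle$ be $D^{-k/2}$ times the operator that permutes the $k$ replicas by $\pi\in S_k$. These unit vectors have a Gram matrix $G$ with nonnegative entries and with row sums $\prod_{i<k}(1+i/D)$.

Put $\eta=k^22^{-\ell}\le1/(512N)$. Then $G-1$ has norm at most $\eta$, in both the operator norm and the maximum-row-sum norm. By the binomial series, so do $G^{\pm1/2}-1$. Orthonormalizing with $G^{-1/2}$ gives vectors $|\tilde\pi\rangle$. Each is a combination of the $|\pi\rangle$ whose coefficients have absolute sum at most $1+\eta$.

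Extend the $|\tilde\pi\rangle$ to an orthonormal basis of each block's replica space, and form the product basis. A product-basis vector has a *wall* at $j$ unless blocks $j$ and $j+1$ carry the same label $\tilde\pi$. Let $w_j$ project onto the vectors that have a wall at $j$.

**Energy controls walls.** By Schur-Weyl duality, the invariant vectors on $B_j\cup B_{j+1}$ have the form $v=\sum_\pi z_\pi|\pi\rangle|\pi\rangle$. Such a $v$ lies within $3\eta\|z\|_2$ of $\sum_\pi z_\pi|\tilde\pi\rangle|\tilde\pi\rangle$, which has norm $\|z\|_2$ and no wall. Hence $\|w_j\Pi_{B_j\cup B_{j+1}}\|\le6\eta$, and

$$w_j\le2(1-\Pi_{B_j\cup B_{j+1}})+72\eta^2 .$$

Summing over $j$ and using (A1) gives $\sum_jw_j\le4H/\gamma+1$. By Markov's inequality, at least half of $\|\psi\|_2^2$ lies on basis vectors that have at most $w=8\langle H\rangle_\psi/\gamma+2$ walls.

The walls of such a vector cut the chain into at most $w+1$ segments. Each segment is either a run of one permutation label or a single block without such a label. A segment is specified by its last block and that block's basis vector. So there are at most $(N2^{4k\ell})^{w+1}\le2^{5k\ell(w+1)}$ such vectors.

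**Each overlap is small.** Take one such vector $v$, and expand its $|\tilde\pi\rangle$ in terms of the $|\pi\rangle$. The coefficients have absolute sum at most $(1+\eta)^R\le2$.

Each term's overlap with $Y^{\otimes k}$ is a tensor contraction, multiplied by $D^{-k/2}$ for every labeled block. The tensors are the $k$ copies of $Y$ and the unit vectors on the unlabeled blocks. A copy of $Y$ is joined to itself exactly on the blocks whose permutation fixes it. Performing those contractions first replaces the copy with some $\mathrm{Tr}_{B_J}Y$, of norm at most $b$. The contraction bound then applies.

The unlabeled blocks contain at most $2\ell(w+1)$ qubits. Therefore

$$|\langle v,\psi\rangle|\le2\,b^kd^{-k/2}\,2^{k\ell(w+1)} .$$

Summing the squares gives $\|\psi\|_2^2\le b^{2k}d^{-k}2^{8k\ell(w+1)}$. Thus $x(\psi)\le6(w+1)$, which implies the claim. ∎

### 3. Decay after rare circuits are removed

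Let $X_s$ denote $X$ conjugated by the first $s$ layers. Primes refer to an independent copy of the circuit.

**Lemma 2.** *There is a depth $s_1=O(N+k\log^2N)$, depending only on $N$ and $k$, with the following property. Let $X$ be Hermitian and traceless, with $\|X\|_2=1$, and let $b\ge1$. Some event $\Omega$, determined by the first $s_1$ layers, satisfies $\Pr(\Omega^c)\le N^3/b^2$ and*

$$\mathbb E\big[1_\Omega1_{\Omega'}(\mathrm{Tr}\,X_{s_1}X'_{s_1})^k\big]\le(b^2N^C/d)^k .$$

*Proof.* **The event.** Let $\mathcal I_S$ project orthogonally onto the operators that act as the identity on the sites $S$. Then $\|\mathrm{Tr}_SY\|_2^2=2^{|S|}\|\mathcal I_SY\|_2^2$. Obtain $B_J^\circ$ from $B_J$ by deleting two sites from each end of each block. Define

$$\sigma(Y)^2=\sum_J2^{|B_J|}\,\|\mathcal I_{B_J^\circ}Y\|_2^2 .$$

Let $g$ consist of two layers of arbitrary gates. If $Z$ acts trivially on $B_J$, then $g^\dagger Zg$ acts trivially on $B_J^\circ$. Hence $\|\mathcal I_{B_J}(gYg^\dagger)\|_2\le\|\mathcal I_{B_J^\circ}Y\|_2$. So $gYg^\dagger$ is $b$-spread whenever $\sigma(Y)\le b$.

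The quantity $\|\mathcal I_SX_s\|_2^2$ is the inner product of $X_s^{\otimes2}$ with a vector of norm at most $d$. Its Haar average is at most $4^{-|S|}$. By (A1), its mean is at most $2\cdot4^{-|S|}$ for $s\ge s_0=\lceil3N/\gamma\rceil$. For those $s$,

$$\mathbb E\,\sigma(X_s)^2\le2(1+256\cdot2^{-\ell})^R\le4 .$$

Let $\Omega_s$ be the event that $\sigma(X_u)\le b$ for all $s_0\le u\le s$. Then $\Pr(\Omega_s^c)\le4s/b^2$.

**One layer.** For $s>s_0$, set $\phi_s=\mathbb E[1_{\Omega_{s-1}}X_s^{\otimes k}]$. Then $\Lambda_s\phi_s=\phi_s$. Equation (3) holds with indicators inserted, and its integrand is nonnegative. Shrinking the event therefore decreases the norm:

$$\|\phi_{s+1}\|_2\le\|\Lambda_{s+1}\phi_s\|_2 .$$

We may assume that these vectors are nonzero, since otherwise all later ones vanish. Put $\Delta_s=\ln(\|\phi_s\|_2^2/\|\Lambda_{s+1}\phi_s\|_2^2)$.

Let $H'$ be the sum of the $h_e$ in layer $s+1$, and let

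$$\xi=2^{-H'}\phi_s=\prod_{e\text{ in layer }s+1}\frac{1+\Pi_e}{2}\;\phi_s .$$

This vector results from applying each gate of layer $s+1$ with probability $\frac12$. The operator involved lies two layers beyond $X_{s-1}$, so Lemma 1 applies to $\xi$. Also, $\|\xi\|_2\ge\|\Lambda_{s+1}\phi_s\|_2$. Jensen's inequality gives

$$4^{\langle H'\rangle_\xi}\le\langle4^{H'}\rangle_\xi=\|\phi_s\|_2^2/\|\xi\|_2^2\le\exp(\Delta_s),$$

so $\langle H'\rangle_\xi\le\Delta_s$.

Now take a bond $e$ of layer $s$. Let $h'$ be the sum of $h_{e'}$ over its at most two neighbors $e'$. The operator $2^{h'-H'}$ commutes with $h_e$, and $h_e\phi_s=0$. Hence $h_e2^{h'}\xi=0$, and

$$\|h_e\xi\|_2^2\le\|(2^{h'}-1)\xi\|_2^2\le\tfrac92\langle\xi,h'\xi\rangle .$$

Summing over $e$ and adding $H'$ yields $\langle H\rangle_\xi\le10\Delta_s$.

**Iteration.** Let $y=x(\Lambda_{s+1}\phi_s)$ and $a=10C_1k\ell$. Since $\Delta_s=k\ell\,[x(\phi_s)-y]$, Lemma 1 gives $y\le x(\xi)\le C_1+a\,[x(\phi_s)-y]$. Therefore

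$$x(\phi_{s+1})-C_1\le y-C_1\le\frac a{1+a}\,\big[x(\phi_s)-C_1\big].$$

Initially, $x\le N$. So $x(\phi_{s_1})\le C_1+1$ at $s_1=s_0+1+\lceil(1+a)\ln N\rceil$. Take $\Omega=\Omega_{s_1-1}$. Because $\ell=O(\log N)$ and $4s_1\le N^3$, both claims follow. ∎

### 4. Comparison with a Haar unitary

From here on, constants may depend on $f$ and on a parameter $\theta\in(0,1]$, except that $C_f$ depends only on $f$. Evaluate $f$ at $(X,U^\dagger YU)$, and define

$$Z=1+f^\dagger f,\qquad\kappa=\lceil N/\theta\rceil,\qquad g(U)=(\mathrm{Tr}\,Z^\kappa)^{1/\kappa},\qquad\mu=\mathbb E\,g(\mathcal U)\ge1 .$$

Since $\|Z\|\le g\le2^\theta\|Z\|$, we have $\big|g-1-\|f\|^2\big|\le C_f\theta$. The function $g$ is $C_f$-Lipschitz and bounded by $C_f$. Set

$$\Phi(U)=(\mathrm{Tr}\,Z^\kappa-\mu^\kappa)^2\ge(g-\mu)^2\mu^{2\kappa-2}.$$

Applying (A2) with $t=d^{-1/4}$ gives $\mathbb E\,\Phi(\mathcal U)\le5\kappa^2d^{-1/2}\mu^{2\kappa-2}$. We will construct an event $\Omega$, with $\Pr(\Omega^c)\le2/N^3$, such that

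$$\big|\mathbb E[1_\Omega\Phi(U)]-\Pr(\Omega)\,\mathbb E\,\Phi(\mathcal U)\big|\le1/d. \tag{A3}$$

Markov's inequality then gives $|g(U)-\mu|\le\theta$ with probability at least $1-1/N$. The same holds for $\mathcal U$, by (A2). In both ensembles, $\|f\|$ therefore lies within $C_f\sqrt\theta$ of $\sqrt{\mu-1}$ with that probability. Choosing $\theta$ small proves Theorem 1. It remains to prove (A3).

**Expansion.** Let $k=4\kappa\deg f=O(N)$. The function $\Phi$ is a linear combination of products of at most two traces of words. Each product contains at most $k$ letters, and the coefficients have absolute sum at most $C^k$.

Group each word cyclically into maximal runs of $X$ letters and of $Y$ letters. A word with just one type of letter has a trace that is independent of $U$ and of modulus at most $d$.

Otherwise, replace each run $z$ with $z-\tau(z)$. The trace changes by traces of shorter words, obtained by deleting runs, with coefficients of modulus at most one. Repeat this step on the shorter words. The final terms are indexed by decreasing chains of sets of letters, so they number at most $(k+1)^k$. Finally, write each centered run as a Hermitian part plus $i$ times another Hermitian part.

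Thus $\Phi$ is a constant plus a combination, with total coefficient at most $N^{Ck}$, of terms

$$\mathrm{Tr}\Big[\pi\,\Big(\bigotimes_{i=1}^jx_i\Big)\Big(\bigotimes_{i=1}^jU^\dagger y_iU\Big)\Big],\qquad j\le k. \tag{A4}$$

Here $\pi$ is a permutation unitary. Each $x_i$ is one of the two Hermitian parts of a centered monomial in the $X$ letters, so it is traceless, with $\|x_i\|_2\le\sqrt d$. The $y_i$ are analogous. The monomials' degrees sum to at most $k$.

**Conditioning.** Write $U=U_3U_2U_1$, where $U_1$ and $U_3$ each contain $s_1$ layers. For every nonzero part $x$ of a monomial of degree $a\le k$, apply Lemma 2 to $x/\|x\|_2$, with $b=N^3(2L)^a$. There are at most $2L^a$ parts of degree $a$. So the intersection $\Omega_X$ of the resulting events fails with probability at most $N^{-3}$.

Let $\hat x_i=U_1x_iU_1^\dagger$. Hölder's inequality and Lemma 2 give

$$\Big\|\mathbb E\Big[1_{\Omega_X}\bigotimes_i\hat x_i\Big]\Big\|_2^2\le\prod_{i=1}^j\Big(\mathbb E\big[1_{\Omega_X}1_{\Omega_X'}(\mathrm{Tr}\,\hat x_i\hat x_i')^k\big]\Big)^{1/k}\le N^{Ck}.$$

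The inverse of $U_3$ is also a brickwork circuit. So an event $\Omega_Y$ gives the same bound for the $U_3^\dagger y_iU_3$. Let $\Omega=\Omega_X\cap\Omega_Y$.

**The middle circuit.** Multiply (A4) by $1_\Omega$ and average. The three circuits are independent. By (A1) and the Cauchy-Schwarz inequality, replacing $U_2$ with a Haar unitary changes the average by at most $N^{Ck}\exp[-\gamma(T-2s_1)]$.

After that replacement, $U$ is Haar distributed and independent of $\Omega$. Hence (A3) holds once $T\ge2s_1+Ck\log N$. This depth is $O(N\log^2N)$. ∎

## Appendix B: Proofs of Theorems 2 and 3

All balanced $n$-outcome measurements are unitarily equivalent. After conjugation by independent Haar unitaries, they are strongly asymptotically free [8].

*Proof of Theorem 2.* For a Haar unitary, $\|P_v\mathcal U^\dagger Q_w\mathcal U\|^2$ tends to $4(n-1)/n^2$ in probability [8, 9]. Apply Theorem 1, with $f(X,Y)=XY$, to each of the $n^2$ pairs. The entropic statement follows from (1). ∎

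*Proof of Theorem 3.* Fix a polynomial in the evolved projectors. Condition on all gates except those between depths $T_{i-1}$ and $T_i$, which form a circuit $G_i$. After one overall conjugation, the projectors with index below $i$ are fixed operators $X$. The others have the form $G_i^\dagger YG_i$.

By Theorem 1 and (A2), replacing $G_i$ with a Haar unitary changes the polynomial's norm by at most $2\varepsilon$, with probability $1-o(1)$. After $r-1$ replacements, [8] applies. So the original norm lies within $2r\varepsilon$ of its free value, with probability $1-o(1)$. By a finite net, this holds simultaneously, to any fixed accuracy, for all linear combinations of the projectors with coefficients in $[0,\ln n]$.

Given a state with outcome probabilities $p_i(v)$, define

$$a_i=\sum_v\max\{\ln[np_i(v)],0\}\,P_{i,v}(T_i).$$

In nats, $\sum_i[\ln n-H(V_i(T_i))]\le\|\sum_ia_i\|$. For $y\ge1$, we have $\ln y\le y/e$ and $\ln^2y\le4y/e^2$. Therefore $\tau(a_i)\le1/e$ and $\tau(a_i^2)\le4/e^2$.

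Voiculescu's inequality [23] states that free, centered, Hermitian $z_i$ obey

$$\Big\|\sum_iz_i\Big\|\le\max_i\|z_i\|+2\Big[\sum_i\tau(z_i^2)\Big]^{1/2}.$$

The free value of $\|\sum_ia_i\|$ is thus at most $\ln n+r/e+4\sqrt r/e\le\ln n+5r/e$. Since $5/e<3\ln2$, a sufficiently fine accuracy gives the claim. ∎

## Appendix C: Proof of Theorem 4

Constants now depend only on $p$. Fix $k=2N$ and $\delta=1/50$. Define the *size* of a set $a$ as $|a|_*=\min(|a|,2N-|a|)$. We will count sets using

$$\sum_a(2N)^{-|a|_*}\le2e<6. \tag{C1}$$

### 1. Energy and pairings

The replica space is a tensor product of $2k$ *legs*, one left and one right for each replica. Let $\chi_j^x$ denote multiplication by $\chi_j$ on leg $x$. Operators on different legs commute. Let $\Gamma_a^x=i^{|a|(|a|-1)/2}\prod_{j\in a}\chi_j^x$.

Averaged tensor powers evolve under $\exp(-t\mathcal H)$, where

$$\mathcal H=\frac N2\operatorname*{avg}_{|\alpha|=p}\Big(\sum_x\epsilon_x\Gamma^x_\alpha\Big)^2$$

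for certain signs $\epsilon_x$. In particular, $0\le\mathcal H\le8N^3$.

For two legs $x\ne y$, the operators $s_j=\chi_j^x\chi_j^y$ commute and square to one. Let $\Pi_b^{xy}$ be the joint eigenprojector on which $s_j=-1$ exactly for $j\in b$. It equals $d^{-2}\sum_a\pm\Gamma_a^x\Gamma_a^y$, so it projects the two legs onto a single maximally entangled vector. If $x$ and $y$ belong to the same replica, that vector is $\Gamma_a/\sqrt d$, with $a$ equal to $b$ or to its complement.

For a set $S$ of legs, define the *cost operator*

$$\mathcal C_S=\frac{\delta N|S|}2-\sum_{\{x,y\}\subseteq S}\sum_b(\delta N-|b|_*)_+\,\Pi_b^{xy},$$

where $t_+=\max(t,0)$. Write $\mathcal C$ when $S$ contains all the legs.

**Lemma 3.** $\mathcal H\ge\mathcal C-Ck$.

*Proof.* Let $K_r^{xy}$ be the average of $\prod_{j\in\alpha}s_j$ over $|\alpha|=r$. We have $\Gamma^x_\alpha\Gamma^y_\alpha=(-1)^{r(r-1)/2}\prod_{j\in\alpha}s_j$. Expanding the square in $\mathcal H$ gives

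$$\mathcal H\ge N\Big(k-\sum_{x<y}|K_p^{xy}|\Big).$$

For $r=6$, the sign is negative. The positivity of $\operatorname{avg}_{|\alpha|=6}(\sum_x\Gamma_\alpha^x)^2$ therefore gives

$$\sum_{x<y}K_6^{xy}\le k. \tag{C2}$$

On $\Pi_b^{xy}$, put $u=1-|b|/N$, so that $|u|=1-|b|_*/N$. The eigenvalues of $K_r^{xy}$ obey

$$uK_r=\Big(1-\frac r{2N}\Big)K_{r+1}+\frac r{2N}K_{r-1}.$$

By induction, $K_r=\sum_jc_{r,j}N^{-j}u^{r-2j}$, with bounded coefficients and $c_{r,0}=1+O(1/N)$. Hence, for $r=6$ and $r=p$,

$$|K_r-u^r|\le C(u^4/N+N^{-3}).$$

We claim that

$$|K_p|\le(1-\delta+C/N)K_6+(\delta-|b|_*/N)_++C'N^{-3}. \tag{C3}$$

Suppose first that $|u|\ge\frac12$. Then $u^p\le|u|^7\le(1-\delta)u^6+(\delta-|b|_*/N)_+$. The errors are $O(1/N)$, and $K_6$ is bounded away from zero, so (C3) follows.

Suppose next that $|u|<\frac12$. Then $|K_p|-(1-\delta+C/N)K_6$ is at most $-u^6/2+O(u^4/N+N^{-3})$. This is at most $C'N^{-3}$, by Young's inequality.

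Sum (C3) over pairs of legs and use (C2). The result is $\mathcal H\ge\mathcal C-Ck-Ck^2/N^2$. ∎

### 2. A large norm forces a large energy

**Lemma 4.** *Let $1\le s\le\delta N$. Let $Y$ be a random operator with $\|Y\|_2\le1$ that lies in the span of the $\Gamma_a$ with $|a|_*\ge s$. If $\psi=\mathbb E\,Y^{\otimes k}\ne0$, then*

$$\ln\big(d^k\|\psi\|_2^2\big)\le C\big(\langle\mathcal H\rangle_\psi+k\big)\big(\log N+N/s\big).$$

*Proof.* **Partners are nearly exclusive.** Let $B^{xy}=\sum_{|b|_*\le\delta N}\Pi_b^{xy}$. This sum has at most $d^{1/4}$ terms, by the entropy bound on binomial sums. The product of two maximally entangled projectors that share exactly one leg has norm $1/d$. Hence

$$\|B^{xy}B^{xz}\|\le d^{-1/2}\qquad(y\ne z). \tag{C4}$$

Write $\approx$ for equality up to $N^{O(1)}d^{-1/2}$ in operator norm.

**Measuring the pairing.** Let $S$ be the set of remaining legs, initially all of them, and let $x$ be its first element. Branch in one of two ways:

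- Apply $\Pi_b^{xy}$, for some $y\in S\setminus\{x\}$ and $|b|_*\le\delta N$. Remove $x$ and $y$, at cost $|b|_*$.
- Apply $D=1-\sum_{y\in S\setminus\{x\}}B^{xy}$. Remove $x$ alone, at cost $\delta N/2$.

Continue until no legs remain. For a complete outcome $o$, let $M_o$ be the product of the operators applied, and let $w(o)$ be the total cost.

By (C4), $D^2\approx D$ and $D\,\mathcal C_S\approx\mathcal C_SD$. The same estimate gives

$$\sum_{|b|_*\le\delta N}\Pi_b^{xy}\big(|b|_*+\mathcal C_{S\setminus\{x,y\}}\big)\Pi_b^{xy}\approx B^{xy}\mathcal C_S,\qquad D\Big(\frac{\delta N}2+\mathcal C_{S\setminus\{x\}}\Big)D\approx D\,\mathcal C_S .$$

The right-hand sides, summed over all branches, equal $\mathcal C_S$. Each branching step is a completely positive map of norm $\approx1$, and there are at most $2k$ steps. Induction on $|S|$ yields

$$\sum_oM_o^\dagger M_o\approx1,\qquad\sum_ow(o)M_o^\dagger M_o\approx\mathcal C .$$

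Put $w=2(\langle\mathcal H\rangle_\psi+Ck)$. By Lemma 3 and Markov's inequality,

$$\|\psi\|_2^2\le3\sum_{w(o)\le w}\|M_o\psi\|_2^2. \tag{C5}$$

By (C1), this sum has at most $(2k)^{2k}6^k(2N)^w$ terms.

**Each term is small.** Suppose that $o$ removes $j$ legs alone. Then $j\le2w/(\delta N)$, and $o$ contains $k-j/2$ pairs. Expand the $j$ factors $D$, obtaining at most $(2k)^{2k}$ products of projectors.

Each factor $B^{xy}$ in such a product meets at most one pair of $o$. So at least $k-3j/2$ pair projectors commute with all the other factors. Move these to act first on $Y^{\otimes k}$, and bound the remaining projectors by one.

A pair within one replica contributes a factor of at most one. It gives zero unless $|b|_*\ge s$, so a nonzero term has at most $w/s$ such pairs. A pair between different replicas is an edge that carries $d^{-1/2}$ times a unitary matrix. The contraction bound gives

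$$\|M_o\psi\|_2\le(2k)^{2k}\,d^{-(k-3j/2-w/s)/2}\le(2k)^{2k}\,d^{-k/2+2w/s}.$$

Substituting into (C5) proves the lemma. ∎

### 3. Removing the small sizes

**Lemma 5.** *Let $P$ be a projector of $V$ or $W$, and let $X=P-1/n$. For $t\ge C(\log^2N+\log n)$, there is a Hermitian operator $A$, determined by the noise up to time $t$, such that*

$$\mathbb E\,\|A-U_tXU_t^\dagger\|\le N^6(nN)^{-10},\qquad\|\mathbb E\,A^{\otimes k}\|_2^2\le(N^C/n)^k .$$

*Proof.* Write $X=\sum_ax_a\Gamma_a$. Then $\sum_ax_a^2\le1/n$. No term has size zero, because $X$ is traceless and omits at least one Majorana.

**Sizes drift upward.** By Itô's formula, the weights $\mathbb E\,x_a^2$ evolve under a Markov chain with generator $\mathcal L$. The chain jumps from $a$ to the symmetric difference $a\triangle\alpha$ at rate $4N/\binom{2N}p$, whenever $|a\cap\alpha|$ is odd. It commutes with complementation.

Let $v(a)=2^{-|a|_*}$, and let $\varepsilon_0>0$ be a small constant. Suppose that $|a|\le\varepsilon_0N$. Jumps with $|a\cap\alpha|=1$ have total rate at least $p|a|$, and each at least halves $v$. The other jumps have total rate $O(|a|^3/N^2)$, and each multiplies $v$ by at most $2^p$. For sizes above $\varepsilon_0N$, use the bound $4N$ on the total rate. Altogether, for every $a$,

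$$\mathcal Lv(a)\le-|a|_*v(a)+CN2^{-\varepsilon_0N}.$$

Let $\Delta=N^{-4}$. Since $|\mathcal L^jv|\le(CN)^jv$, we obtain, for $|a|_*\ge1$,

$$\exp(\Delta\mathcal L)\,v(a)\le(1-\Delta|a|_*/2)\,v(a)+C\Delta N2^{-\varepsilon_0N}. \tag{C6}$$

**The truncated evolution.** Evolve $X$ in time steps $\Delta$. Before each step, delete the terms with $|a|_*<s$, where $s$ is a threshold that rises with time.

Keep $s=1$ for a time $100\ln(nN)$. Then double $s$, and double it again after every interval $50\ln N$, until it reaches $s_*$. Here $s_*$ is the largest power of two with $(4N)^{s_*}\le2^{\varepsilon_0N/2}$, so it is of order $N/\log N$. Hold $s=s_*$ for a further time $C\log^2N$. Round all durations up to multiples of $\Delta$. This schedule takes time $O(\log^2N+\log n)$ and has fewer than $N^6$ steps. Afterward, evolve without deletions, and call the result $A$.

Let $\bar v=\sum_av(a)\,\mathbb E\,x_a^2$ for the truncated operator. Deletions only decrease $\bar v$. By (C6), just before any deletion with threshold $s\ge2$,

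$$\bar v\le(nN)^{-25}N^{-12s}+N^42^{-\varepsilon_0N}.$$

The deleted operator has norm at most $\sum_{|a|_*<s}|x_a|$. By (C1) and the Cauchy-Schwarz inequality, this sum has mean square at most $6(4N)^s\bar v$. That is at most $(nN)^{-20}$ if $c_0=\varepsilon_0/50$. Unitary evolution preserves operator norms, so summing over the steps proves the first claim.

**The moment bound.** Let $Y$ be $\sqrt{n/d}$ times the truncated operator, so that $\|Y\|_2\le1$. Put $\psi=\mathbb E\,Y^{\otimes k}$ and $y=\ln(d^k\|\psi\|_2^2)\le kN$.

A deletion acts on $\psi$ as an orthogonal projector. Also, $\exp(-2\Delta\mathcal H)\le1-\Delta\mathcal H$. Each step therefore lowers $y$ by at least $\Delta\langle\mathcal H\rangle_\psi$. While $s=s_*$, Lemma 4 gives $\langle\mathcal H\rangle_\psi\ge y/(C_2\log N)-k$, for some constant $C_2$.

So the positive part of $y-C_2k\log N$ shrinks by a factor $1-\Delta/(C_2\log N)$ in each step. After a time $C\log^2N$, we have $y\le Ck\log N$. Further evolution cannot increase $y$. Undoing the normalization proves the second claim. ∎

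### 4. From moments to the overlap

The truncated operators are not projectors, and their product is not normal. The following lemma handles this.

**Lemma 6.** *Let $P$ and $Q$ be projectors. Let $A$ and $B$ be Hermitian, with $\|A-P\|,\|B-Q\|\le\eta$, where $0<\eta\le1$. If $AB$ has spectral radius $\rho$, then $\|PQ\|\le\sqrt\rho+8\sqrt\eta$.*

*Proof.* With the convention $\operatorname{sgn}0=1$, put

$$J=\operatorname{sgn}A\oplus\operatorname{sgn}B,\qquad M=\begin{pmatrix}0&|A|^{1/2}|B|^{1/2}\\|B|^{1/2}|A|^{1/2}&0\end{pmatrix}.$$

The matrix $(JM)^2$ is block diagonal, and each block has the spectrum of $AB$. So $JM$ has spectral radius $\sqrt\rho$.

Decompose $M$ according to the $\pm1$ eigenspaces of $J$. Since $-\eta\le A,B\le2$, we have $\|M_{+-}\|\le\sqrt{2\eta}$ and $\|M_{--}\|\le\eta$. For real $z\ge z_0=\sqrt\rho+2\sqrt\eta$, the matrix $z-JM$ is invertible. Hence so is its Schur complement,

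$$z-M_{++}+M_{+-}(z+M_{--})^{-1}M_{-+}.$$

This complement is Hermitian, and it is positive for large $z$. By continuity, it is positive at $z_0$. Thus $M_{++}\le\sqrt\rho+4\sqrt\eta$, which means that $\|A_+^{1/2}B_+^{1/2}\|\le\sqrt\rho+4\sqrt\eta$ for the positive parts $A_+$ and $B_+$.

Finally, $\|A_+^{1/2}-P\|\le\|A_+-P\|^{1/2}\le\sqrt{2\eta}$, and likewise for $B$. The triangle inequality completes the proof. ∎

*Proof of Theorem 4.* Split $U=U_2U_1$ into two independent halves. Reversing the noise's time order and sign shows that $U_2^\dagger$ is a Brownian SYK evolution too. Lemma 5 supplies independent operators $A_v$ and $B_w$ that approximate $U_1P_vU_1^\dagger-1/n$ and $U_2^\dagger Q_wU_2-1/n$. By Markov's inequality, all $2n$ approximation errors are at most $1/n$, with probability at least $1-N^{-3}$.

The quantity $\|(A_vB_w)^{k/2}\|_2^2$ is the trace of a word in which $A_v$ and $B_w$ alternate, except at two places. Inserting an identity at each place gives

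$$\|(A_vB_w)^{k/2}\|_2^2=\mathrm{Tr}\big[\pi\,(A_v^{\otimes k}\otimes1)\,\pi'\,(B_w^{\otimes k}\otimes1)\big]$$

for permutation unitaries $\pi$ and $\pi'$. Let $\rho_{vw}$ be the spectral radius of $A_vB_w$. Independence, the Cauchy-Schwarz inequality, and Lemma 5 yield

$$\mathbb E\,\rho_{vw}^k\le\mathbb E\,\|(A_vB_w)^{k/2}\|_2^2\le d\,(N^C/n)^k .$$

Since $k=2N$, the event $\rho_{vw}>4N^C/n$ has probability at most $d^{-3}$. Take a union bound over the $n^2\le d$ pairs, and apply Lemma 6 with $\eta=2/n$. We obtain $c(T)\le N^{C}/n$, after enlarging $C$. ∎

### 5. Early times

Let $V$ and $W$ measure the occupation numbers of disjoint sets of $m\le N^{1/4}$ modes. Let $Z$ and $Z'$ range over the products of mode parities on the two sets. Then

$$c(T)\ge\sum_{v,w}\tau\big[(P_vQ_w(T))^2\big]=\operatorname*{avg}_{Z,Z'}\tau\big[(ZZ'(T))^2\big].$$

Start the Markov chain of Lemma 5 at the support of $Z'$, and call its position $a_T$. The mean of $\tau[(ZZ'(T))^2]$ is at least $1-2\Pr(a_T\text{ meets the modes of }V)$.

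The chain leaves $a$ at a rate of at most $2p|a|$, and each jump adds at most $p$ elements. Hence $\mathbb E|a_T|\le2m\exp(2p^2T)$. By permutation symmetry outside the modes of $W$, the meeting probability is at most $m\,\mathbb E|a_T|/(N-m)$.

For $T\le(\ln N)/(8p^2)$, therefore, $\mathbb E\,c(T)\ge1-O(N^{-1/4})$. Since $c(T)\le1$, it follows that $q(T)\to0$ in probability.
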